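# ASSIGNMENT OF CONVERGENCE RATES IN THE EQUATION ERROR METHOD BY A CONSTANT GAIN MATRIX UNDER PERIODIC EXCITATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The subject of this paper is the speed of continuous gradient adjustment of system parameters. Bekey and McGhee [1] define gradient descent with an arbitrary positive definite gain matrix, but operate their continuous loops with a scalar gain. They picture the instantaneous criterion as a trough turning about the desired parameter point, and find in their output error experiments that raising the gain generally fails to improve convergence. For the equation error method, too, the scalar gain is known to have a best value. We ask whether this ceiling remains when the algorithm is left alone and its constant gain matrix is chosen freely.

The first part of the paper shows that it does not. Suppose that the $m$ parameters enter linearly, that the data can be matched exactly, and that the regressor is known and periodic, with linearly independent components. Then a constant symmetric positive definite gain can give the $m$ decay rates any prescribed positive values. A companion result holds for a finite record without periodicity.

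The second part determines the cost of such gains when $m\ge2$ and the periodic regressor is also analytic and nowhere zero. The best rate obtainable with condition number at most $\kappa$ grows like $\kappa^{3/2}$. A large rate requires the scale of the gain to be set to a number of digits proportional to that rate. The results are applied to the sinusoidal example of [1], and are proved in the appendix.

## 2. CONTINUOUS ADJUSTMENT WITH A CONSTANT GAIN MATRIX

Let $F(t;p)$ be the residual obtained by substituting the desired response into the system equation, and suppose that $F(t;p_0)\equiv0$. The equation error method adjusts $p$ by

$$\dot p=-K\,F\,\frac{\partial F}{\partial p}. \tag{1}$$

Put $x=p-p_0$, and let primes denote transposes. When the parameters enter linearly, $F=u(t)'x$ for a regressor $u(t)\in\mathbb R^m$, and

$$\dot x=-K\,u(t)u(t)'x. \tag{2}$$

For smooth nonlinear $F$, Eq. (2) is the linearization of Eq. (1) at $p_0$. A *gain* will always mean a constant symmetric positive definite $K$. For every gain, $x'K^{-1}x$ is nonincreasing whatever the input.

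We assume throughout that $u$ is square integrable on $[0,T]$ and that the regression matrix

$$S=\int_0^T uu'\,dt \tag{3}$$

is nonsingular. Let $M(K)$ be the transition matrix of Eq. (2) over $[0,T]$, let $\rho$ denote spectral radius, and define the *decrement* $\sigma(K)=-\log\rho(M(K))$. If $u$ has period $T$, the rate of convergence is $\sigma(K)/T$. Liouville's formula gives

$$\det M(K)=e^{-\operatorname{tr}KS},\qquad \sigma(K)\le\frac{\operatorname{tr}KS}{m}. \tag{4}$$

Exponential stability of Eq. (2) under persistent excitation was established by Morgan and Narendra [2] and Anderson [3]. Sondhi and Mitra [4] estimated the rate, and Chitour, Mason and Prandi [5] found its worst-case order over a class of regressors in fixed dimension. Ortega et al. [6, Proposition 1] record that the scalar gain has an optimal value, and list arbitrarily fast convergence as an advantage of regressor extension over the gradient law.

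The known ways of going faster leave the class of laws considered here. Kreisselmeier [7] and the authors of [6] add filters. Covariances and transition matrices can be steered by time-varying matrices [8, 9]. For sums of sinusoids, a nonsymmetric gain can act as a Luenberger observer. I know of no earlier result assigning the rates of Eq. (2) by a constant symmetric gain.

### 2.1 Assignment of the Final Error Ellipsoid

Theorem 1 of the appendix states that for any symmetric matrices $\Sigma_0>\Sigma_1>0$ there is a gain with

$$M(K)\,\Sigma_0\,M(K)'=\Sigma_1. \tag{5}$$

Thus an ellipsoid of initial offsets can be carried exactly onto any concentric ellipsoid in its interior. In particular, for each $\sigma>0$ there is a gain for which every solution satisfies

$$|x(T)|=e^{-\sigma}|x(0)|. \tag{6}$$

Neither smoothness nor periodicity of $u$ is required. The gain depends on $u$, but not on $x(0)$.

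### 2.2 Assignment of the Decay Rates

When $u$ is periodic, Theorem 2 states that the moduli of the $m$ Floquet multipliers can be given any values in $(0,1)$. The subspaces of offsets decaying at the various rates can be prescribed as well.

Taking the moduli equal shows that the bound in Eq. (4) is attained for every value of $\operatorname{tr}KS$. For small gain, $M(K)\approx I-KS$, and the Gauss-Newton choice $K=kS^{-1}$ attains the bound to first order. The theorem supplies a replacement for this choice at gains of any size.

Both theorems are proved by topological degree, a familiar tool in inverse eigenvalue problems for constant matrices [10].

## 3. THE COST OF RAPID CONVERGENCE

For the rest of the main text we make the following assumption.

**(A)** $m\ge2$, and $u$ is real analytic, $T$-periodic and nowhere zero, with $S$ nonsingular.

The letters $c$ and $C$ denote positive constants, not always the same, which depend only on $u$ and $T$.

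### 3.1 Conditioning of the Gain Matrix

Let $\operatorname{cond}K$ be the ratio of the extreme eigenvalues of $K$. By Theorem 3, for all sufficiently large $\kappa$,

$$c\,\kappa^{3/2}\le\sup_{\operatorname{cond}K\le\kappa}\sigma(K)\le C\,\kappa^{3/2}. \tag{7}$$

The exponent does not depend on $m$. Ill-conditioning is therefore necessary for very fast adjustment.

The mechanism can be described in terms of the moving trough. With condition number $\epsilon^{-2}$, the trough can be made to stand nearly still in the metric of $K$, and then to swing through a half turn in a time of order $\epsilon$. At low gain an offset lying along its floor is left behind. At high gain it is carried round and reversed. At an intermediate gain, of order $\epsilon^{-3}$, it is annihilated. The construction arranges $m-1$ such swings in different planes. Each resembles a Landau-Zener crossing, although no result of that theory is used.

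### 3.2 Accuracy of the Scale Factor

Suppose that $K$ is realized only up to a scale factor $s$. Theorem 4 states that for every $h\ge0$,

$$\tfrac12e^{-h}\le\sup_K\ \operatorname{meas}\{s\in[1,2]:\sigma(sK)\ge h\}\le Ce^{-ch}. \tag{8}$$

Hence the number of correct digits needed in $s$ to secure a large decrement $h$ is of order $h$. Also, the average of $\sigma(sK)$ over $1\le s\le2$ is bounded uniformly over all gains. In this averaged sense the ceiling is real, and a coarse search over gains would not be expected to reveal the fast ones.

### 3.3 An Example with Sinusoidal Input

In Section 2.3 of [1], two numerator coefficients of a second order system are adjusted with input $\sin t$. The equation error regressor for that problem is $u=(\sin t,\cos t)'$, up to sign. Here $S$ is a multiple of $I$, so the Gauss-Newton gain is scalar.

With $K=kI$, Eq. (2) has constant coefficients in axes rotating with $u$, and its characteristic equation is

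$$\mu^2+k\mu+1=0. \tag{9}$$

The best rate is $1$, obtained at $k=2$. By Theorem 2, however, for every $\lambda>0$ some gain gives both modes the rate $\lambda$. Rotating $K$ only shifts the time origin, so we may take $K=\operatorname{diag}(k_1,k_2)$, and Eq. (4) gives $k_1+k_2=4\lambda$. Two unequal potentiometer settings thus give any rate. By Eq. (7), a ratio of order $\lambda^{2/3}$ between them is necessary and sufficient for a rate of at least $\lambda$, when $\lambda$ is large.

## 4. CONCLUSIONS

With a known periodic regressor and exactly matchable data, the linear equation error method has no intrinsic limit on its rate of convergence. Under (A), the limit is set by the conditioning and the accuracy of the gain, according to Eqs. (7) and (8). These conclusions do not cover noise, or the output error method, in which the dynamics of the model enter the adjustment loop.

## APPENDIX

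### A.1 Existence of Gains with Prescribed Effect

**Lemma 1:** Let $L$ be a continuous map from nonsingular real $m\times m$ matrices to symmetric matrices, such that

1. $L(e^{-K})=K$ for every symmetric $K\ge0$;
2. if $L(M)>0$, then $1$ is not an eigenvalue of $M$, and $|\det M|=e^{-\operatorname{tr}L(M)}$.

Then for every $\Lambda>0$ there is a gain with $L(M(K))=\Lambda$.

**Proof:** For $0\le\theta\le1$ and symmetric $K$, let $M_\theta(K)$ be the transition matrix over $[0,T]$ of

$$\dot x=-K\left[\theta uu'+(1-\theta)I/T\right]x .$$

It is nonsingular and continuous in $(\theta,K)$. Choose $0<\gamma\le1$ with $S\ge\gamma I$, and $R>\operatorname{tr}\Lambda/\gamma$. The set $\Omega=\{K>0:\operatorname{tr}K<R\}$ is bounded and open in the space of symmetric matrices.

Suppose that $K\ge0$ and $L(M_\theta(K))=\Lambda$. By property 2 and Liouville's formula,

$$\operatorname{tr}\Lambda=\operatorname{tr}\big(K[\theta S+(1-\theta)I]\big)\ge\gamma\operatorname{tr}K,$$

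so $\operatorname{tr}K<R$. If $Kw=0$ with $w\ne0$, then $w'x$ is constant along all solutions. Thus $1$ is an eigenvalue of $M_\theta(K)$, contrary to property 2.

It follows that $L\circ M_\theta$ omits the value $\Lambda$ on $\partial\Omega$ for every $\theta$. At $\theta=0$ this map is the identity on $\overline\Omega$, and $\Lambda\in\Omega$. By homotopy invariance of the Brouwer degree [11], $L\circ M_1$ has degree one at $\Lambda$. It therefore takes that value in $\Omega$. ∎

**Theorem 1:** Let $u$ be square integrable on $[0,T]$, with $S$ nonsingular. For any symmetric $\Sigma_0>\Sigma_1>0$ there is a gain satisfying Eq. (5).

**Proof:** The substitution $x=\Sigma_0^{1/2}\tilde x$, $\tilde u=\Sigma_0^{1/2}u$, $K=\Sigma_0^{1/2}\tilde K\Sigma_0^{1/2}$ preserves Eq. (2) and reduces the problem to $\Sigma_0=I$. Apply Lemma 1 with $L(M)=-\frac12\log(MM')$ and $\Lambda=-\frac12\log\Sigma_1$. Property 2 holds because $L(M)>0$ means $\|M\|<1$. ∎

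**Theorem 2:** Let $u$ also be $T$-periodic. Given positive numbers $\sigma_1,\dots,\sigma_m$ and an orthonormal basis $w_1,\dots,w_m$, there is a gain whose Floquet multipliers have moduli $e^{-\sigma_i}$. Moreover, for each $a>0$, the initial offsets decaying at a rate greater than $a/T$ form the span of those $w_i$ with $\sigma_i>a$.

**Proof:** Let $P_a(M)$ be the orthogonal projector onto the real invariant subspace of $M$ belonging to its eigenvalues of modulus less than $e^{-a}$. Put

$$L(M)=\int_0^\infty P_a(M)\,da. \tag{10}$$

(A closely related matrix is the limit in Nayak's form of Yamamoto's theorem [12].)

If no eigenvalue of $M$ has modulus $e^{-a}$, then $P_a$ is continuous at $M$, by the contour integral for the spectral projector. This excludes only finitely many $a$. Also, $P_a=0$ for large $a$, locally uniformly among nonsingular matrices. Hence $L$ is continuous, by dominated convergence.

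The ranges of the $P_a$ are nested, so the $P_a$ are diagonal in one orthonormal basis. Consequently $L(M)$ has eigenvalues $\max(0,-\log|\mu_i|)$, where the $\mu_i$ are the eigenvalues of $M$. The range of $P_a$ is spanned by the eigenvectors of $L(M)$ with eigenvalue greater than $a$. Both properties in Lemma 1 follow. Take $\Lambda=\sum\sigma_iw_iw_i'$. ∎

### A.2 Motion Relative to the Trough

If $K=BB'$, the variables $z=B^{-1}x$ and $v=B'u$ satisfy

$$\dot z=-vv'z. \tag{11}$$

The transition matrices $\Psi$ of this equation have norm at most one, and $M(K)=B\Psi(T,0)B^{-1}$.

Suppose that on an interval $[a,b]$ the continuous vector $v$ is parallel to a continuously differentiable unit vector $n$. Put

$$g=|v|^2,\qquad G=\int_a^bg\,dt,\qquad \ell=\int_a^b|\dot n|\,dt.$$

Writing $z=\alpha n+y$ with $y\perp n$, we obtain

$$\dot\alpha=-g\alpha+\dot n'y,\qquad \dot y=-(\dot n'y)n-\alpha\dot n. \tag{12}$$

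**Lemma 2:**

(a) $\|\Psi(b,a)-(I-n(a)n(a)')\|\le2\ell+e^{-G}$.

(b) Suppose that $g>0$ and $|\dot n|\le qg$, where $0<q\le\frac14$. A nonzero solution starting in the cone $|\alpha|\le2q|y|$ remains in it, and $|y(b)|\ge e^{-2q\ell}|y(a)|$.

**Proof:** If $|z(a)|\le1$, Eq. (12) gives $|y(b)-y(a)|\le\ell$ and $|\alpha(b)|\le e^{-G}+\ell$. This proves (a).

For (b), the ratio $\xi=\alpha/|y|$ satisfies $\dot\xi=-g\xi+(1+\xi^2)\,\dot n'y/|y|$. At $|\xi|=2q$, the derivative of $|\xi|$ is at most $-qg(1-4q^2)<0$. Within the cone, $d\log|y|/dt\ge-2q|\dot n|$. ∎

Write $\mathbb R^m=\mathbb R\oplus\mathbb R^d$, where $d=m-1$, and let $P$ be the orthogonal projector onto $\mathbb R^d$. If $v$ is parallel to $(1,\zeta(t))$, part (a) gives

$$\|\Psi(b,a)-P\|\le\max|\zeta|+2\int_a^b|\dot\zeta|\,dt+e^{-G}. \tag{13}$$

The next lemma describes a single swing of the trough.

**Lemma 3:** For $w\in\mathbb R^d$, let $\Psi^w$ be the transition matrix of Eq. (11) with $v(\tau)=(\tau,w)$. As $R\to\infty$, both $\Psi^w(R,-R)$ and $P\Psi^w(R,-R)P$ converge, uniformly for bounded $w$, to a matrix $Z(w)=PZ(w)P$. On $\mathbb R^d$, for $w\neq0$,

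$$Z(w)=I-\big(1-\chi(|w|)\big)\frac{ww'}{|w|^2}, \tag{14}$$

where $\chi$ is continuous on $[0,\infty)$, $\chi(0)=1$, and $\chi(2)\le-e^{-\pi/4}$.

**Proof:** For $R_1\ge R+1$, apply Eq. (13) with $\zeta=w/\tau$ on $[R,R_1]$ and on $[-R_1,-R]$. This gives

$$\|\Psi^w(R_1,-R_1)-P\Psi^w(R,-R)P\|\le 6|w|/R+2e^{-R^2},$$

from which the convergence follows. Motion takes place only in the plane of $(1,0)$ and $(0,w)$, which gives Eq. (14). Continuity follows from uniform convergence, and $Z(0)=P$.

For $|w|=2$, work in that plane. Then $g=\tau^2+4$ and $|\dot n|=2/g\le g/8$, while $\ell\le\pi$. Start a solution at $n^\perp(-R)$, where $n^\perp=(2,-\tau)/\sqrt g$. By Lemma 2(b), $y$ never vanishes, and

$$n^\perp(R)'\,\Psi^w(R,-R)\,n^\perp(-R)\ge e^{-\pi/4}.$$

Since $n^\perp(\pm R)\to(0,\mp1)$, the left side tends to $-\chi(2)$. ∎

### A.3 The Best Decrement for a Given Condition Number

**Theorem 3:** Under (A), every gain satisfies $\sigma(K)\le C(\operatorname{cond}K)^{3/2}$. For every sufficiently large $\kappa$ there is a gain with $\operatorname{cond}K\le\kappa$ and $\|M(K)\|\le\exp(-c\kappa^{3/2})$.

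**Proof:** *Upper bound.* Put $k=\|K\|$, $\kappa=\operatorname{cond}K$ and $v=K^{1/2}u$. Then $|\dot n|\le\kappa^{1/2}|\dot u|/|u|$ and $g\ge k|u|^2/\kappa$. Hence $|\dot n|\le qg$, where

$$q=\frac{\kappa^{3/2}}{k}\max\frac{|\dot u|}{|u|^3}.$$

If $q\le\frac14$, Lemma 2(b), applied over successive periods, gives $\sigma(K)\le\frac12\int_0^T|\dot n|\,dt\le C\kappa^{1/2}$. Otherwise $k\le C\kappa^{3/2}$, and Eq. (4) gives the bound.

*A family of gains.* The components of $u$ are analytic and linearly independent, so their Wronskian is nonzero at some point of $(0,T)$. On a short interval about that point, no nontrivial combination of them has $m$ zeros, counted with multiplicity. Otherwise Rolle's theorem and a passage to the limit would make the Wronskian vanish.

Inside this interval choose consecutive closed intervals $J_0,I_1,J_1,\dots,I_d,J_d$ of positive length, and an interior point $t_j$ of each $I_j$. The vectors $u(t_j)$ are linearly independent. There is therefore a nonsingular $\Gamma$ such that $\Gamma u=(f,\psi)$, with $f$ scalar, $f(t_j)=0$, and $\psi(t_j)$ a nonzero multiple of the coordinate vector $e_j\in\mathbb R^d$. The function $f$ has no other zeros in these intervals, and $\beta_j=\dot f(t_j)\ne0$. Scale the components of $\psi$ so that $\psi(t_j)=\beta_j^{1/3}e_j$.

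Let $r_*$ be the largest root of $\chi=\frac12$ in $(0,2)$, so that $\chi\le\frac12$ on $[r_*,2]$. Let $W$ be the upper triangular matrix with columns

$$w_j=r_j\frac{(b_j,1,0,\dots,0)}{\sqrt{1+|b_j|^2}},\qquad r_j\in[r_*,2],\quad b_j\in\left[-\tfrac1m,\tfrac1m\right]^{j-1}. \tag{15}$$

The parameters fill a closed box of dimension $d(d+1)/2$, on which $W$ is nonsingular. Take $B'=\epsilon^{-3/2}\operatorname{diag}(1,\epsilon W)\Gamma$. Then

$$v=\epsilon^{-3/2}(f,\epsilon W\psi),\qquad\operatorname{cond}K\le C\epsilon^{-2}. \tag{16}$$

All limits below are taken as $\epsilon\to0$ and are uniform on the box.

*The transition matrices.* Let $Q_j$ be the transition matrix over $J_j$. By Eq. (13), $Q_j\to P$. By Liouville's formula, $0<\det Q_j\le e^{-c/\epsilon^3}$.

Let $\Psi_j$ be the transition matrix over $I_j$. The substitution $t=t_j+\epsilon\beta_j^{-2/3}\tau$ replaces $v$ in Eq. (11) by $\epsilon^{1/2}\beta_j^{-1/3}v$, which converges to $(\tau,w_j)$ on $|\tau|\le R$. The transition matrix over this central part thus tends to $\Psi^{w_j}(R,-R)$.

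On the two remaining parts of $I_j$ we have $|f|\ge c|t-t_j|$. The function $\zeta=\epsilon W\psi/f$ therefore has maximum and total variation at most $C/R$ there, while $G\to\infty$. Apply Eq. (13), and then let $R\to\infty$. By Lemma 3, $\Psi_j\to Z(w_j)$.

*Removal of one dimension.* Partition $Q_j$ according to $\mathbb R\oplus\mathbb R^d$, and put

$$X_j=\begin{bmatrix}Q_{12}\\Q_{22}\end{bmatrix},\qquad Y_j=\begin{bmatrix}Q_{22}^{-1}Q_{21}&I\end{bmatrix}.$$

The only nonzero entry of $Q_j-X_jY_j$ is $\det Q_j/\det Q_{22}$, and $Q_{22}\to I$. Hence

$$Q_d\Psi_d\cdots Q_1\Psi_1Q_0=X_d\,A_d\cdots A_1\,Y_0+O(e^{-c/\epsilon^3}), \tag{17}$$

where $A_j=Y_j\Psi_jX_{j-1}$. These $d\times d$ matrices are continuous on the box and tend to the matrices $Z(w_j)$ of Eq. (14).

*Exact cancellation.* We choose $W$ so that $A_d\cdots A_1=0$. Partition $\Pi_j=A_j\cdots A_1$ according to $\mathbb R^j\oplus\mathbb R^{d-j}$. Since $W$ is triangular, the limit of $\Pi_j$ is block diagonal, its second block is $I$, and its $j$-th column is $Z(w_j)e_j$.

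For small $\epsilon$, let $E_j\in\mathbb R^j$ be the last column of the Schur complement $\Pi_{11}-\Pi_{12}\Pi_{22}^{-1}\Pi_{21}$ of $\Pi_j$. For $j=d$ this means the last column of $\Pi_d$. By Eq. (14),

$$E_j\longrightarrow\frac{\big(-(1-\chi(r_j))\,b_j,\ \ |b_j|^2+\chi(r_j)\big)}{1+|b_j|^2}. \tag{18}$$

For $i<j$, the $i$-th component of this limit has strictly opposite signs on the two faces $b_{ji}=\pm1/m$. Its last component is positive at $r_j=r_*$. It is negative at $r_j=2$, because $|b_j|^2\le\frac18<e^{-\pi/4}$.

These signs persist for small $\epsilon$. The Poincaré-Miranda theorem [13] states that a continuous map of a box has a zero if each component takes opposite signs on its own pair of opposite faces. We obtain a $W$ with $E_1=\dots=E_d=0$.

Now $E_j=0$ means that column $j$ of $\Pi_j$ is a linear combination of its later columns. This relation survives multiplication on the left, so it also holds for $\Pi_d$. Taking $j=d,d-1,\dots,1$ in turn shows that $\Pi_d=0$.

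The transition matrices over the rest of the period have norm at most one. Eq. (17) therefore yields

$$\|\Psi(T,0)\|\le Ce^{-c/\epsilon^3},\qquad\|M(K)\|\le C\epsilon^{-1}e^{-c/\epsilon^3}. \tag{19}$$

Choosing $\epsilon$ to be a suitable constant multiple of $\kappa^{-1/2}$ completes the proof. ∎

### A.4 The Measure of the Set of Fast Scale Factors

**Lemma 4:** Under (A) there is an $N\ge2$ such that, for every gain $K$, some $s\in[1/N,N]$ satisfies $\rho(M(sK))\ge1/N$.

**Proof:** Otherwise there are gains $K_\nu$ with $\rho(M(sK_\nu))\to0$ for every fixed $s>0$. By Eq. (4), $\|K_\nu\|\to\infty$. Put $v=K_\nu^{1/2}u$, and regard time as a circle of length $T$. We shall pass to subsequences freely.

*Bad intervals.* In a finite dimensional space of analytic periodic functions, the nonzero members have a bounded number of zeros per period, counted with multiplicity. This follows from Hurwitz's theorem and compactness of the unit sphere. We use it twice.

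First, Crofton's formula [14] gives the length of the spherical curve $n$ as $\pi$ times the mean number of zeros of $a'v$, taken over unit vectors $a$. The length is therefore at most a constant $\ell_0$.

Second, the *bad set*

$$\{|\dot n|>g\}=\{|v|^2|\dot v|^2-(v'\dot v)^2>|v|^8\}$$

has at most a fixed number $N_0$ of components. On this set $\int g\,dt\le\ell_0$, so for large $\nu$ it is not the whole circle. We may assume that the number of components is independent of $\nu$.

*Rescaling.* For each component choose a point $t_\nu$ in it, and define $r_\nu$ by $\int_{t_\nu-r_\nu}^{t_\nu+r_\nu}g\,dt=1$. The integral of $uu'$ over intervals of any fixed length is uniformly positive definite, so $r_\nu\to0$. Put

$$V_\nu(\tau)=r_\nu^{1/2}v(t_\nu+r_\nu\tau),\qquad\text{so that}\qquad\int_{-1}^1|V_\nu|^2d\tau=1.$$

Let $D$ bound the multiplicities of the zeros of nontrivial combinations of the components of $u$. By compactness, the Taylor polynomial of $V_\nu$ of degree $D$ has a coefficient of size at least $c\,r_\nu^{D+1/2}\|K_\nu\|^{1/2}$. On bounded sets the remainder is $O(r_\nu^{D+3/2}\|K_\nu\|^{1/2})$, which is negligible in comparison. A subsequence of $V_\nu$ therefore converges locally uniformly to a nonzero vector polynomial $V$.

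Choose $R$ larger than the moduli of the real zeros of $V$, and so large that the integrals of $|V|^2$ over $[0,R]$ and $[-R,0]$ both exceed $\ell_0$. For large $\nu$, the *window* $|t-t_\nu|\le Rr_\nu$ contains the chosen component.

If two windows meet for infinitely many $\nu$, pass to a subsequence along which they meet and the same one has the larger $r_\nu$. A fixed increase of its $R$ makes it contain the other, which we discard. After finitely many steps we have at most $N_0$ disjoint windows covering the bad set.

*Passage through a window.* Dividing out the real zeros of $V$ shows that $V$ is parallel to a smooth unit vector on $[-R,R]$. Apply Eq. (12) to $dz/d\tau=-sVV'z$, with $|z(-R)|\le1$. For $\tau>-R$,

$$|\alpha(\tau)|\le e^{-s\int_{-R}^{\tau}|V|^2}+\int_{-R}^{\tau}e^{-s\int_\eta^\tau|V|^2}|\dot n(\eta)|\,d\eta ,$$

and the right side tends to zero as $s\to\infty$. Since $|\alpha|\le1$ and $\big|d|y|/d\tau\big|\le|\alpha||\dot n|$, we also have $|y(R)|-|y(-R)|\to0$, uniformly in the initial point.

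We can therefore fix one $s\ge4$ with the following property for all the limit polynomials: if $|\alpha|\le\frac12|y|$ at $-R$, then $|\alpha|\le\frac14|y|$ at $R$, and $|y(R)|\ge\frac34|y(-R)|$.

The transition matrices over the windows converge, as do the lines spanned by $v$ at their ends. For the gain $sK_\nu$ and large $\nu$, each window consequently preserves the cone $|\alpha|\le\frac12|y|$ and multiplies $|y|$ by at least $\frac12$.

Outside the windows $|\dot n|\le sg/4$, so Lemma 2(b) applies with $q=\frac14$. Following one solution in the cone over successive periods gives

$$\rho(M(sK_\nu))\ge2^{-N_0}e^{-\ell_0/2},$$

which is a contradiction. ∎

**Theorem 4:** Under (A), Eq. (8) holds for every $h\ge0$.

**Proof:** Let $\Psi_s$ be the transition matrix over $[0,T]$ of $\dot z=-svv'z$. It is similar to $M(sK)$ and is an entire function of $s$. For $\operatorname{Re}s>0$ it has norm at most one on $\mathbb C^m$, because $d|z|^2/dt=-2\operatorname{Re}s\,|v'z|^2$.

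*Lower bound.* Cauchy's estimate gives $\|d\Psi_s/ds\|\le1$ for real $s\ge1$. By Eq. (19) there is a gain with $\|\Psi_1\|\le\frac12e^{-h}$. For this gain, $\sigma(sK)\ge h$ throughout $1\le s\le1+\frac12e^{-h}$.

*Upper bound.* Let $a_1(s),\dots,a_m(s)$ be the nonleading coefficients of the characteristic polynomial of $\Psi_s$. In the right half plane,

$$|a_j|\le2^m\rho(\Psi_s),\qquad\rho(\Psi_s)^m\le\sum_j|a_j|.$$

By Lemma 4, one of the functions $\varphi=2^{-m}a_j$ satisfies $|\varphi(s_0)|\ge c_0$ at some $s_0\in[1/N,N]$, with $c_0>0$ independent of $K$. Also $|\varphi|\le\rho(\Psi_s)\le1$.

Fix a closed disc in the open right half plane whose interior contains $[1/N,N]$. For each zero $s_i$ of $\varphi$ in the disc, counted with multiplicity, divide $\varphi$ by $(s-s_i)/(s+\bar s_i)$. By Schwarz's lemma the quotient remains bounded by one in the half plane.

Each factor has modulus at most a fixed $\theta<1$ on the disc. The number of zeros is therefore at most a fixed integer $D_0\ge1$, since $|\varphi(s_0)|\ge c_0$. The final quotient has no zeros in the disc, and has modulus at least $c_0$ at $s_0$. Harnack's inequality, applied to minus the logarithm of its modulus, bounds it below on $[1,2]$. Hence

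$$\rho(\Psi_s)\ge c\,\min\big(1,\ \min_i|s-s_i|\big)^{D_0},\qquad1\le s\le2.$$

For large $h$, the set on which $\rho(\Psi_s)\le e^{-h}$ is thus covered by at most $D_0$ intervals of length $Ce^{-h/D_0}$. Increasing $C$ covers the remaining values of $h$. None of the constants depends on $K$. ∎
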